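\documentclass[a4paper,fleqn,10pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\F}{\mathbf{F}_2}
\newcommand{\RP}{\mathbf{RP}}
\newcommand{\Or}{\mathbf{O}}
\newcommand{\f}{\mathfrak{f}}
\newcommand{\ty}{\mathfrak{t}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sq}{Sq}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Integral Homology of Manifolds of Projective Shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
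The projective shapes of $k$ landmarks in $\RP^d$ with trivial isotropy group form a non-Hausdorff manifold.
We determine its integral singular homology for all $d\geq1$ and $k\geq d+3$.
All torsion has order two, and the ranks of the free and torsion parts are read off from the logarithms of two explicit power series.
The same groups are the homology of a Hausdorff manifold, the real locus of a star-shaped quiver variety.
When $k$ and $d+1$ are relatively prime, we also determine the integral homology of the compact manifold of Tyler regular shapes.
Again all torsion has order two, and the Betti numbers count permutations with prescribed descents.
\end{abstract}

\section{Introduction}

An uncalibrated camera records a configuration of $k$ landmarks in $\RP^d$ only up to a projective transformation.
The statistical analysis of such data therefore takes place on the quotient of $(\RP^d)^k$ by the projective linear group, whose points are called projective shapes \cite{MP,KM}.
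Hotz, Kelma and Kent \cite{HKK} studied the separation properties of this quotient.
Two manifolds of dimension $d(k-d-2)$ stand out in their work.
The first is the space $\f_d^k$ of free shapes, i.e.\ those with trivial isotropy group, which is never Hausdorff.
The second is its open Hausdorff subspace $\ty_d^k$ of Tyler regular shapes, which is compact if $k$ and $d+1$ are relatively prime.

This leaves open what these manifolds look like globally.
For similarity shapes, the corresponding question was addressed by computing the integral homology of all shape spaces \cite{KBCL}.
For projective shapes, to our knowledge, not even the rational Betti numbers have been determined in the range $d\geq2$, $k\geq d+4$.
The difficulty is that the landmarks are real: the stratifications that solve the analogous problem over the complex numbers are no longer perfect with rational coefficients.

In this paper we prove the following, where always $d\geq1$ and $k\geq d+3$.
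\begin{enumerate}[label=(\alph*)]
\item Every singular homology group of $\f_d^k$ is a direct sum of copies of $\Z$ and $\Z_2=\Z/2\Z$, and the numbers of copies are given by explicit generating functions (Theorems~\ref{Betti} and~\ref{Torsion}).
\item These are also the homology groups of a Hausdorff manifold, which consists of the real idempotent $k\times k$ matrices of rank $d+1$ with a prescribed generic diagonal, up to conjugation by diagonal matrices (Proposition~\ref{Model}).
\item If $k$ and $d+1$ are relatively prime, every homology group of $\ty_d^k$ is a direct sum of copies of $\Z$ and $\Z_2$, and the numbers of copies are given by explicit finite sums (Theorem~\ref{Tyler}).
\end{enumerate}
Some of the resulting groups are listed below; in each case $H_0=\Z$.
\begin{equation*}
\begin{array}{c|cccccc}
 & H_1 & H_2 & H_3 & H_4 & H_5 & H_6\\ \hline
\f_1^4 & \Z^4 \\
\f_1^5 & \Z_2^5 & \Z^6\\
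\f_2^6 & \Z_2^6 & \Z_2^{16} & \Z_2^{35} & \Z^{31}\\
\f_2^7 & \Z_2^7 & \Z_2^{22} & \Z_2^{63} & \Z\oplus\Z_2^{126} & \Z_2^{182} & \Z^{120}\\
\ty_1^5 & \Z^4\oplus\Z_2 & 0\\
\ty_2^7 & \Z_2^7 & \Z_2^{22} & \Z^{34}\oplus\Z_2^8 & \Z^{15}\oplus\Z_2^6 & \Z_2 & 0
\end{array}
\end{equation*}

Our starting point is the observation in \cite{HKK} that a configuration is free exactly when it does not split as a direct sum.
After fixing notation in Section~\ref{notation}, we treat the case $d=1$ by hand in Section~\ref{case1} and discuss earlier work in Section~\ref{approaches}.
In Section~\ref{free}, we consider all pairs of a configuration and an infinitesimal symmetry of it.
The cohomology of this space can be computed in two ways, and comparing them gives the Betti numbers of $\f_d^k$ away from the prime~2.
The prime~2 is the subject of Section~\ref{two}, and the Hausdorff model that of Section~\ref{model}.
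In Section~\ref{tyler}, we adapt the method to Tyler regular shapes.

\section{Preliminaries and notation}\label{notation}

We write $r=d+1$, $s=k-r$ and $[k]=\{1,\dots,k\}$.
In homogeneous coordinates, a configuration of full rank is a $k\times r$ matrix $P$.
Its shape is the orbit of its column space $V\subset\R^k$ under the non-singular diagonal matrices \cite{GM,HKK}.
We will need all numbers of landmarks and all ranks at once, so we introduce the following for a finite ordered set $I$:
\begin{itemize}[leftmargin=4em]
\item[$X(I)$,] the disjoint union of all Grassmannians of $\R^I$. For $V\in X(I)$ and $J\subseteq I$, let $\rk_V(J)$ be the dimension of the projection of $V$ to $\R^J$.
\item[$X(\B)$,] for a partition $\B=(B_1,\dots,B_p)$ of $I$ into $p=|\B|$ non-empty blocks, the product $\prod_iX(B_i)$, embedded in $X(I)$ by direct sums.
\item[$U(I)$,] the open set of those $V$ which lie in no $X(\B)$ with $|\B|\geq2$. We put $U(\B)=\prod_iU(B_i)$, and $U_{r,s}$ denotes the set of $r$-dimensional members of $U([r+s])$.
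\item[$\Gamma$,] the group of diagonal matrices with entries $\pm1$ acting on $\R^I$.
\end{itemize}
The vectors $t\in\R^I$ with $\diag(t)V\subseteq V$ form a unital subalgebra of $\R^I$.
Hence they are the vectors which are constant on the blocks of a certain partition $\pi(V)$, and this is the unique unordered partition $\pi$ with $V\in U(\pi)$.
In particular, $\f_d^k=U_{r,s}/(\R^*)^k$, cf.\ \cite[Section~5]{HKK}.

For $\eps,\eta\in\{0,1\}$, let $L$ be the local system of infinite cyclic groups on $X(I)$ with stalks
\begin{equation*}
L_V=\mathrm{or}(V)^{\otimes\eps}\otimes\mathrm{or}(V^\perp)^{\otimes\eta},
\end{equation*}
where $\mathrm{or}$ denotes the orientation module.
It is $\Or(I)$-equivariant, and it restricts to an exterior product on each $X(\B)$.
For $(\eps,\eta)\equiv(s,r)\bmod2$, it is the orientation system of the Grassmannian of $r$-planes in $\R^k$, whose tangent spaces are $\mathrm{Hom}(V,V^\perp)$.
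We write $H_c$ for cohomology with compact supports, and $H_\Gamma$, $H_{\Gamma,c}$ for the Borel equivariant theories.
These are only applied to locally compact semialgebraic sets.

\begin{lemma}\label{Duality}
Let $\mathfrak y\subseteq\f_d^k$ be open with semialgebraic preimage $U'\subseteq U_{r,s}$, and let $(\eps,\eta)\equiv(s,r)\bmod2$. Then $H_*(\mathfrak y;\Z)$ is finitely generated, and
\begin{enumerate}[label=(\roman*)]
\item $H_j(\mathfrak y;\Lambda)\cong H_c^{rs-j}(U';L\otimes\Lambda)^\Gamma$ for every field $\Lambda$ of characteristic $\neq2$;
\item $H_j(\mathfrak y;\Z)$ is a direct summand of $H^{rs-j}_{\Gamma,c}(U';L)$;
\item $H^*_{\Gamma,c}(U';\F)$ has Hilbert series $(1-q)^{-1}\sum_j\dim H_j(\mathfrak y;\F)\,q^{rs-j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
After reordering the rows, $V\in U'$ is the column space of a matrix $\bigl(\begin{smallmatrix}\mathbf I_r\\P_*\end{smallmatrix}\bigr)$.
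The bipartite graph of the non-zero entries of $P_*$ is connected, since $V$ does not split.
Rescaling the $k-1$ entries on a spanning tree to $1$ trivializes the action of $(\R^*)^k/\R^*$ near $V$; these are essentially the pseudo-frame charts of \cite{HKK}.
So $U'/\Gamma\to\mathfrak y$ is a fiber bundle with fiber $\R^{k-1}$.
It is thus a Serre fibration and a weak homotopy equivalence, even if $\mathfrak y$ is not Hausdorff.

Now $\Gamma=\{\pm\mathbf I_k\}\times\Gamma'$, where $-\mathbf I_k$ acts trivially on $U'$ and on $L$, and $\Gamma'$ acts freely on $U'$.
Poincar\'e duality on the $rs$-dimensional manifold $U'/\Gamma$ gives $H_j(\mathfrak y;\Lambda)\cong H^{rs-j}_{\Gamma',c}(U';L\otimes\Lambda)$ for every ring $\Lambda$.
All claims follow from this.
\end{proof}

Schubert cells are indexed by \emph{words} $\nu\in\{0,1\}^n$, where we identify $I$ with $[n]$:
\begin{equation*}
e_\nu=\bigl\{V:\rk_V([m])=\nu_1+\dots+\nu_m\text{ for all }m\bigr\}.
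\end{equation*}
Let $r(\nu)$ and $s(\nu)$ be the numbers of ones and zeros in $\nu$.
The dimension of $e_\nu$ is
\begin{equation*}
\dim\nu=\#\{i<j:\nu_i=1,\ \nu_j=0\}.
\end{equation*}
We call $\nu$ and $e_\nu$ \emph{admissible}, for the given $(\eps,\eta)$, if the total number of zeros to the right of each one is $\equiv\eps$, and the total number of ones to the left of each zero is $\equiv\eta \bmod 2$.
The space $X(\B)$ carries the product cell structure, and a product cell is admissible if its factors are.

Put $R=H^*(B\Gamma;\F)=\F[z_i:i\in I]$.
Let $\beta=\Sq^1+w_1(L)$ be the Bockstein operator of $L$ on equivariant cohomology mod~2.
We will use three standard facts.
\begin{description}
\item[Localization.] Let $\p\subset R$ be prime, and let $\E$ be a partition of $I$ with $z_i-z_j\notin\p$ whenever $i,j$ lie in different blocks.
For compact invariant pairs in $X(I)$, intersecting with $X(\E)$ does not change $H^*_\Gamma(\,\cdot\,;\F)_\p$.
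This is the localization theorem \cite[Section~3.1]{AP}.
It applies because, for $V\notin X(\E)$, one block of $\pi(V)$ contains such a pair $i,j$, so that $z_i-z_j$ vanishes on the isotropy group of $V$.
\item[Acyclicity.] Let $0\to K^a\to\dots\to K^b\to0$ be a complex of finitely generated free modules over a regular local ring of dimension at least $b-a$.
If its cohomology in degrees less than $b$ has finite length, then this cohomology vanishes.
This is a case of the lemma of Peskine and Szpiro \cite[Lemma~20.11]{Ei}.
\item[Bockstein criterion.] Suppose that the cohomology groups with coefficients in $L$ are finitely generated, and that the total dimension of the $\beta$-cohomology is finite and at most their total rank.
Then they have no element of order~4 \cite[Section~3.E]{Ha}.
\end{description}

\begin{lemma}\label{Cells}
Let $X=X(\B)$, let $Y\subseteq X$ be a subcomplex, and let $\Lambda$ be a field of characteristic $\neq2$.
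\begin{enumerate}[label=(\roman*)]
\item Admissible cells are cycles with coefficients in $L$. Those outside $Y$ form a basis of $H_*(X,Y;L\otimes\Lambda)^\Gamma$.
\item The cells outside $Y$ form a basis of $H_*(X,Y;\F)$. The $R$-module $H^*_\Gamma(X,Y;\F)$ is free, and its reduction modulo the $z_i$ is $H^*(X,Y;\F)$.
\item Evaluation on the admissible cells outside $Y$ identifies the $\beta$-cohomology of $H^*_\Gamma(X,Y;\F)$ with the dual of their span.
\item The group $\prod_i\Or(B_i)$ acts trivially on $H_*(X;L\otimes\Lambda)^\Gamma$ and on $H_*(X;\F)$. In particular, the classes of the cells do not depend on the ordering of $I$, up to sign.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f_i$ be the standard basis vectors.
Each $V\in e_\nu$ has a unique basis $f_i+\sum_{j>i,\,\nu_j=0}a_{ij}f_j$, indexed by the $i$ with $\nu_i=1$, and $\gamma\in\Gamma$ multiplies $a_{ij}$ by $\gamma_i\gamma_j$.
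Hence $\Gamma$ acts on the cellular chain $e_\nu$ with coefficients in $L$ by the character
\begin{equation*}
\chi(\gamma)=\prod_{i<j,\ \nu_i>\nu_j}\gamma_i\gamma_j\ \prod_{\nu_i=1}\gamma_i^\eps\ \prod_{\nu_j=0}\gamma_j^\eta .
\end{equation*}
This character is trivial if and only if $\nu$ is admissible, and then $\dim\nu\equiv\eps\,r(\nu)\bmod2$.
So the dimensions of the admissible cells in one component of $X$ all have the same parity.
The boundary map is equivariant, and (i) follows.

Filter $(X,Y)$ by skeleta.
In equivariant cohomology, each cell outside $Y$ contributes a free module $Ru$, where $u$ is its Thom class.
Each cell contains exactly one fixed point, so by localization at $\p=0$ the rank of $H^*_\Gamma(X,Y;\F)$ is the number of these cells.
A non-zero differential between free modules would lower the rank.
Hence all differentials vanish and the Thom classes lift to a basis.
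Their images in ordinary cohomology are dual to the cells, which proves (ii).

On $Ru$ we have $\beta(gu)=(\Sq^1g+\chi g)u$, where the character $\chi$ of the cell is viewed as a linear form in $R$.
If $\chi=0$, the $\beta$-cohomology is $\F u$.
Otherwise take $\chi$ as one of the variables of $R$. The complex then has the acyclic tensor factor $(\chi\F[\chi],\Sq^1)$.
By parity, the remaining classes do not cancel, so the $\beta$-cohomology has a basis of lifts of the Thom classes of admissible cells.
Evaluation on these cells kills the image of $\beta$, since they are cycles over $L$. This gives (iii).

Finally, $\prod_i\Or(B_i)$ is generated by $\Gamma$ and its identity component, which gives (iv).
\end{proof}

We write $[\nu]$ for the class of $e_\nu$, and $\nu^*$ for the corresponding element of the dual basis.
The direct sum map $X(I)\times X(J)\to X(I\sqcup J)$ defines a product of homology classes.
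Multiplication by a zero-dimensional class, from either side, is given by
\begin{equation}\label{product}
[0^a1^b]\cdot[\nu]=\pm[0^a\,\nu\,1^b].
\end{equation}
This holds mod~2, and over $\Lambda$ for admissible words.
Indeed, the product of the two cells is the cell on the right for a suitable ordering of $I\sqcup J$, and Lemma~\ref{Cells}(iv) applies.

\section{The case $d=1$}\label{case1}

A configuration in $\RP^1$ is free if it has at least three distinct landmarks.
Modulo rotations, all configurations form a torus $T$ of dimension $k-1$.
The non-free ones form a wedge $S$ of $2^{k-1}-1$ circles, one for each partition of the landmarks into two groups.
Since the projective group retracts onto its maximal compact subgroup, $\f_1^k$ is weakly equivalent to $(T\setminus S)/\pm1$.

With rational coefficients, duality gives $H_j(T\setminus S)\cong H^{k-1-j}(T,S)$.
This is $H_j(T)$ for $j<k-3$ and zero for $j>k-3$.
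For $j=k-3$, it is the sum of $H_j(T)$ and the cokernel of $H^1(T)\to H^1(S)$.
The involution acts by $(-1)^j$ on $H_j(T)$, and by $(-1)^k$ on this cokernel once the orientation of $T$ is taken into account.
So the rational Poincar\'e polynomial of $\f_1^k$ is
\begin{equation}\label{d1}
\sum_{\substack{0\leq j\leq k-3\\ j\text{ even}}}\binom{k-1}{j}q^j+\begin{cases}(2^{k-1}-k)\,q^{k-3}&\text{for even }k,\\0&\text{for odd }k.\end{cases}
\end{equation}
For $k=4$ we get $1+4q$, as expected of a circle with three doubled points \cite{KM,HKK}.

The dependence on parity in \eqref{d1} persists in general, and is the reason for the parameters $\eps,\eta$.
The method does not persist, because for larger $d$ the splittable configurations intersect each other in a complicated way.

\section{Previous approaches}\label{approaches}

For $d=1$ and odd $k$, the manifold $\ty_1^k$ is the space of equilateral planar polygons up to isometry.
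The homology of planar polygon spaces is well understood \cite{HK,KT,FS}.
Passing from $V$ to $V^\perp$ reduces the case $k=d+3$ to $d=1$.

For general $d$, the known results concern complex landmarks or coefficients mod~2.
In the coprime case, Kirwan \cite{Ki} computed the Betti numbers of the complex analogue of $\ty_d^k$.
They are also the mod~2 Betti numbers of $\ty_d^k$, in half the degree \cite{HHP}; see also \cite{BH}.
The complex analogue of $\f_d^k$ has the homology of a quiver variety.
Crawley-Boevey and Van den Bergh \cite{CBV} showed that its Betti numbers are the coefficients of a Kac polynomial, which here counts free shapes over finite fields.
Fisher and Rayan \cite{FR} studied these varieties as hyperpolygon spaces.
Accordingly, our mod~2 formula for $\ty_d^k$ expresses known numbers, and the one for $\f_d^k$ is what the complex case suggests.
What is new is the rational homology and the structure of the torsion, which mod~2 Betti numbers do not determine.

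Several ideas below come from elsewhere.
Comparing Bockstein cohomology with rational cohomology is how Etingof, Henriques, Kamnitzer and Rains \cite{EHKR} treated the real moduli space of stable rational curves; see \cite{CC} for real toric manifolds.
The Schubert variety in Lemma~\ref{Lift} was used by Speyer \cite{Sp} to interpret the beta invariant of a matroid.
Lemma~\ref{Strings} is a version of Priddy's argument \cite{Pr}, with labels as in the shuffle algebras of \cite{DK}.
The resolution of the irregular configurations in Section~\ref{tyler}, and the form of the answer there, are modeled on Orlik's work on period domains \cite{Or}.

\section{Betti numbers of the free shapes}\label{free}

Fix $\eps,\eta$ and a non-empty ordered set $I$ with $n$ elements. We consider the space
\begin{equation*}
C(I)=\bigl\{(t,V)\in\R^I\times X(I):\diag(t)V\subseteq V\bigr\},
\end{equation*}
with $\Gamma$ acting on the second factor.
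For an ordered partition $\B$, let $\Delta_\B\cong\R^{|\B|}$ be the cone of vectors which are constant on each block and increase strictly from block to block.
Fixing either $V$ or $t$ first, we obtain two decompositions,
\begin{equation}\label{twoways}
C(I)=\bigsqcup_{\pi\text{ unordered}}\R^{\pi}\times U(\pi)=\bigsqcup_{\B\text{ ordered}}\Delta_\B\times X(\B).
\end{equation}
The first contains the spaces we are interested in, and no cancellation occurs in it.

\begin{proposition}\label{Sum}
With coefficients in $L\otimes\Lambda$ for any ring $\Lambda$, there is a $\Gamma$-equivariant isomorphism
\begin{equation*}
H_c^*\bigl(C(I)\bigr)\cong\bigoplus_\pi H_c^{*-|\pi|}\bigl(U(\pi)\bigr),
\end{equation*}
where $\pi$ runs over the unordered partitions of $I$. The same holds for $H^*_{\Gamma,c}$.
\end{proposition}

\begin{proof}
We first show that $\Delta_\B\times U(\B)$ is open in $C(I)$.
Let $(t',V')\in C(I)$ be close to one of its points.
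Then the level sets of $t'$ refine $\B$, and $\B$ refines $\pi(V')$ because splitting is a closed condition.
But $\pi(V')$ refines the level sets of $t'$, so all three partitions agree, and $(t',V')\in\Delta_\B\times U(\B)$.

Choose one ordering $\B$ of each $\pi$, and let $C^\circ$ be the disjoint union of the corresponding open sets.
Filter $C(I)$ and $C^\circ$ by the open subsets on which $|\pi(V)|\leq p$.
On successive differences, the inclusion $C^\circ\subseteq C(I)$ is the disjoint union of the inclusions $\Delta_\B\times U(\pi)\subseteq\R^\pi\times U(\pi)$ with $|\pi|=p$.
Since $\Delta_\B$ is open and convex in $\R^\pi$, these induce isomorphisms by extension by zero.
The five lemma finishes the proof.
\end{proof}

For the second decomposition in \eqref{twoways}, filter $C(I)$ by the closed subsets on which $t$ takes at most $p$ values.
This gives a spectral sequence
\begin{equation}\label{SS}
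E_1^{p,j}=\bigoplus_{|\B|=p}H^j\bigl(X(\B)\bigr)\ \Longrightarrow\ H_c^{p+j}\bigl(C(I)\bigr),\qquad1\leq p\leq n,
\end{equation}
and likewise in equivariant cohomology.
The differential $d_1$ is a signed sum of the restriction maps which split one block into two consecutive ones.

Call a word \emph{full} if it begins with 1 and ends with 0.
An \emph{atom} is a full word or one of the two words $0$ and $1$.
Every word is uniquely of the form $0^a\mu1^b$, where $\mu$ is full or empty.
This is its decomposition into atoms, and we let $\ell(\nu)$ be their number, i.e.\ $a+b+1$ or $a+b$, respectively.
A word is admissible if and only if all its atoms are.
The geometric meaning of atoms is as follows.

\begin{lemma}\label{Lift}
Let $\Lambda$ be a field of characteristic $\neq2$, and let $\alpha$ be an admissible atom of length $n$.
Then $\alpha^*$ lies in the image of $H_c^*(U(I);L\otimes\Lambda)^\Gamma\to H^*(X(I);L\otimes\Lambda)^\Gamma$.
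\end{lemma}

\begin{proof}
For $n=1$ we have $U(I)=X(I)$, so let $n\geq2$.
By the long exact sequence and averaging over $\Gamma$, it suffices to show that $\alpha^*$ vanishes on the compact set $\Sigma=X(I)\setminus U(I)$.
It does vanish on the subcomplex
\begin{equation*}
X'=\{V:f_1\perp V\}\cup\{V:f_n\in V\},
\end{equation*}
which consists of the cells whose words are not full.
We show that the inclusion $\Sigma\to X(I)$ is homotopic to a map into $X'$.

Take the orthogonal vectors $u=(1,\dots,1)$ and $v=(1,\dots,1,1-n)$.
No $V\in\Sigma$ satisfies $u\in V\subseteq v^\perp$.
Otherwise $V$ would contain the indicator vector $1_J$ of a non-empty proper subset $J$, and $\langle1_J,v\rangle\neq0$.
Hence there is a rotation $g$ such that every $V\in g\Sigma$ satisfies $f_1\notin V$ or $V\not\subseteq f_n^\perp$.

Now apply $h_\lambda=\diag(\lambda^{-1},1,\dots,1,\lambda)$ and let $\lambda\to\infty$.
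If $V\not\subseteq f_n^\perp$, the distance from $f_n$ to $h_\lambda V$ tends to zero.
If $f_1\notin V$, the distance from $f_1$ to $(h_\lambda V)^\perp=h_\lambda^{-1}V^\perp$ tends to zero.
Both limits are locally uniform in $V$.
So for large $\lambda$, the set $h_\lambda g\Sigma$ lies in a neighborhood of $X'$ which deformation retracts onto $X'$.
\end{proof}

A \emph{string} on $I$ is an ordered partition $(A_1,\dots,A_l)$ of $I$ together with admissible atoms $\alpha_i$ of lengths $|A_i|$.
Its \emph{degree} is $l+\sum_i\dim\alpha_i$.
A position $1\leq i<l$ is an \emph{ascent} if
\begin{equation*}
\max A_i<\min A_{i+1}\quad\text{and}\quad(\alpha_i=0\ \text{ or }\ \alpha_{i+1}=1).
\end{equation*}

The next lemma will be used twice.
Let $h(X(\B))$ denote either $H^*(X(\B);L\otimes\Lambda)^\Gamma$, for a field $\Lambda$ of characteristic $\neq2$, or the $\beta$-cohomology of $H^*_\Gamma(X(\B);\F)$.
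In both cases, $d_1$ makes $\Omega=\bigoplus_\B h(X(\B))$ into a complex.

\begin{lemma}\label{Strings}
The complex $\Omega$ has a finite filtration such that the cohomology of the associated graded complex has the basis
\begin{equation*}
\alpha_1^*\otimes\dots\otimes\alpha_l^*\in h\bigl(X(A_1,\dots,A_l)\bigr),
\end{equation*}
indexed by the strings without ascents.
\end{lemma}

\begin{proof}
We work with the dual complex.
By Lemma~\ref{Cells}, it has a basis indexed by ordered partitions $\B$ with an admissible word on each block.
Its differential is a signed sum of the products of two adjacent factors.

Decompose each word into atoms, and distribute the elements of its block among these atoms in increasing order.
Place a bar between consecutive blocks.
This is a bijection from the basis to the strings equipped with a set of bars that includes every position which is not an ascent.

To a string we attach two sequences.
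One lists the types of its atoms, which we order by $0<\text{full}<1$.
The other lists the elements of $A_1,A_2,\dots$, each set in increasing order.
The \emph{height} of the string is the pair consisting of the number of its full atoms and the total number of inversions in the two sequences.
Heights are ordered lexicographically.

Consider the term of the differential which removes a given bar.
If both adjacent words contain a full atom, the height drops, since each word occurring in their product contains at most one.
Otherwise \eqref{product} applies.
The result is then a single basis element up to sign, and its string arises by sorting both sequences within the merged block.
If the bar stood at an ascent, they are already sorted and the string is unchanged.
If not, the height drops.

So height filters the complex, and the associated graded complex is a direct sum over strings.
In each summand the differential removes bars at ascents, with coefficients $\pm1$.
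If there is an ascent, removing the bar at this position exhibits the summand as the cone of an isomorphism, so it is acyclic.
If there is none, the summand consists of a single basis element with bars at all positions.
\end{proof}

Now define the power series
\begin{equation}\label{W}
W_{\eps,\eta}(x,y)=\sum_{\nu\text{ admissible}}(-q)^{\ell(\nu)}\,q^{\dim\nu}\,\frac{x^{r(\nu)}y^{s(\nu)}}{(r(\nu)+s(\nu))!},
\end{equation}
in which the empty word contributes $1$.
The admissible words are easily listed.
The atom $0$ is admissible exactly if $\eta=0$, and the atom $1$ exactly if $\eps=0$.
The full admissible words are $1^{2-\eta}\,\omega\,0^{2-\eps}$, where $\omega$ is any concatenation of copies of $00$ and $11$, possibly empty.

\begin{theorem}\label{Betti}
Let $d\geq1$, $k\geq d+3$, $r=d+1$, $s=k-r$ and $(\eps,\eta)\equiv(s,r)\bmod2$.
For every field $\Lambda$ of characteristic $\neq2$, the Betti numbers $b_j=\dim H_j(\f_d^k;\Lambda)$ are given by
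\begin{equation}\label{bformula}
\sum_jb_j\,q^{rs+1-j}=-k!\,[x^ry^s]\log W_{\eps,\eta}(x,y).
\end{equation}
In particular, $H_*(\f_d^k;\Z)$ has no odd torsion.
\end{theorem}

\begin{proof}
Take the $\Gamma$-invariant part of \eqref{SS} with coefficients in $L\otimes\Lambda$.
Consider a string with partition $\mathbf A=(A_1,\dots,A_l)$.
By Lemma~\ref{Lift}, the element $\alpha_1^*\otimes\dots\otimes\alpha_l^*$ of $E_1$ comes from a compactly supported class on $\Delta_{\mathbf A}\times U(\mathbf A)$.
This set is open in $C(I)$, so the class extends by zero to the open set on which $t$ takes at least $l$ values.
Hence all differentials of \eqref{SS} vanish on this element.

In particular, the basis elements in Lemma~\ref{Strings} are cocycles of $\Omega=E_1$.
They therefore form a basis of $E_2$, and $E_2=E_\infty$. We conclude that
\begin{equation}\label{count}
\dim H_c^j\bigl(C(I);L\otimes\Lambda\bigr)^\Gamma=\#\{\text{strings on $I$ of degree $j$ without ascents}\}.
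\end{equation}
This holds separately for each value of $\dim V$, which corresponds to the number of ones in the string.

We pass to exponential generating functions, with $x$ and $y$ recording $\dim V$ and $\dim V^\perp$.
Write $W=W_{\eps,\eta}$.
The series $1/W=\sum_p(1-W)^p$ enumerates the barred strings from the proof of Lemma~\ref{Strings}.
A string of degree $j$ with $l$ atoms and $p$ blocks has weight $(-1)^{l-p}q^j$.
If the string has an ascent, the sum over the possible bars is zero; otherwise $p=l$.
So $1/W$ is the generating function of the numbers \eqref{count}.

On the other hand, Proposition~\ref{Sum}, the K\"unneth formula and the exponential formula give
\begin{equation*}
\frac1W=\exp\sum_{a+b\geq1}\frac{x^ay^b}{(a+b)!}\sum_j\dim H_c^j(U_{a,b};L\otimes\Lambda)^\Gamma\,q^{j+1}.
\end{equation*}
Taking logarithms and using Lemma~\ref{Duality}(i) yields \eqref{bformula}.
The Betti numbers are the same in characteristic zero and in every odd characteristic, so there is no odd torsion.
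\end{proof}

\begin{example}
For $d=1$ and $k=4$, the atoms which contribute are $0$, $1$ and $1100$.
The right-hand side of \eqref{bformula} is $q^5+4q^4$, in agreement with Section~\ref{case1}.

For planar images, $d=2$, with an even number $k\geq6$ of landmarks, we have $\eps=\eta=1$.
All non-empty admissible words are full, and the coefficient of $x$ in $1-W$ is $(\cosh(qy)-1)/y$.
The rational Poincar\'e polynomial of $\f_2^k$ comes out as
\begin{equation*}
1+q^4+q^8+\dots+q^{2k-8}+\Bigl(\frac{3^{k-1}+5}{4}-2^{k-1}\Bigr)q^{2k-8}.
\end{equation*}
\end{example}

\section{The prime two}\label{two}

In this section, cohomology has coefficients in $\F$ unless stated otherwise.
The first page of the equivariant version of \eqref{SS} is the complex $K(I)$ with terms
\begin{equation*}
K^p(I)=\bigoplus_{|\B|=p}H_\Gamma^*\bigl(X(\B)\bigr),\qquad1\leq p\leq n=|I|.
\end{equation*}
These are finitely generated free $R$-modules by Lemma~\ref{Cells}(ii).

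\begin{proposition}\label{Exact}
The complex $K(I)$ has no cohomology in degrees $p<n$.
\end{proposition}

\begin{proof}
Suppose it has, and let $\p$ be a minimal prime in the support of this cohomology.
Localized at $\p$, the cohomology in degrees $p<n$ is non-zero and of finite length.
Let $\E=(E_1,\dots,E_m)$ be the classes of the equivalence relation $z_i-z_j\in\p$ on $I$.
Then $\p$ contains $n-m$ independent linear forms, so $\dim R_\p\geq n-m$.
By localization, $K(I)_\p\cong K'_\p$, where
\begin{equation*}
K'^{\,p}=\bigoplus_{|\B|=p}H^*_\Gamma\bigl(X(\B)\cap X(\E)\bigr)=\bigoplus_{|\B|=p}H^*_\Gamma\Bigl(\prod_{i,a}X(B_i\cap E_a)\Bigr).
\end{equation*}

If we allow empty blocks in the definition of $K(E_a)$, we obtain a cosimplicial module, the usual cobar construction.
Its inner cofaces split a block, its outer cofaces add an empty block at one end, and its codegeneracies delete a block if it is empty and are zero otherwise.
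Its normalized complex is $K(E_a)$.
Dividing $I$ into $p$ ordered, possibly empty blocks is the same as dividing each $E_a$ in this way.
So by the K\"unneth formula, $K'$ is the normalized complex of the degreewise tensor product of these $m$ cosimplicial modules.
All operators are linear over the respective polynomial rings.
The Eilenberg--Zilber theorem thus gives a homotopy equivalence of complexes of $R$-modules
\begin{equation*}
K'\simeq K(E_1)\otimes_{\F}\dots\otimes_{\F}K(E_m).
\end{equation*}
The right-hand side consists of finitely generated free modules in degrees $m,\dots,n$.
By acyclicity, its localization at $\p$ has no cohomology below degree $n$, a contradiction.
\end{proof}

Our second power series collects the Gaussian binomial coefficients, which count all Schubert cells by dimension:
\begin{equation*}
G(x,y)=\sum_{a,b\geq0}\binom{a+b}{a}_{\!q}\,\frac{x^ay^b}{(a+b)!}.
\end{equation*}

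\begin{theorem}\label{Torsion}
Let $d\geq1$, $k\geq d+3$, $r=d+1$ and $s=k-r$.
The numbers $b_j'=\dim H_j(\f_d^k;\F)$ are given by
\begin{equation}\label{b2formula}
\sum_jb_j'\,q^{d(k-d-2)-j}=\frac{k!}{(q-1)^{k-1}}\,[x^ry^s]\log G(x,y).
\end{equation}
With $b_j$ as in Theorem~\ref{Betti}, we have $H_j(\f_d^k;\Z)\cong\Z^{b_j}\oplus\Z_2^{c_j}$, where
\begin{equation}\label{cformula}
(1+q)\sum_jc_jq^j=\sum_j(b_j'-b_j)\,q^j .
\end{equation}
\end{theorem}

\begin{proof}
By Proposition~\ref{Exact}, the spectral sequence reduces to an exact sequence
\begin{equation}\label{resolution}
0\to K^1(I)\to\dots\to K^n(I)\to H_{\Gamma,c}^{*+n}\bigl(C(I)\bigr)\to0.
\end{equation}
Its maps are built from restrictions, suspensions and an extension by zero, so they commute with~$\beta$.

The Hilbert series of $H^*_\Gamma(X(\B))$ is $(1-q)^{-n}$ times the mod~2 Poincar\'e polynomial of $X(\B)$.
Put $\lambda=q/(q-1)$.
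Taking the alternating sum in \eqref{resolution}, we find that the Hilbert series of the modules $H^*_{\Gamma,c}(C(I))$ have the exponential generating function
\begin{equation*}
\sum_p\bigl(1-G(\lambda x,\lambda y)\bigr)^p=\frac1{G(\lambda x,\lambda y)}.
\end{equation*}
As before, Proposition~\ref{Sum} allows us to take logarithms. With Lemma~\ref{Duality}(iii) we get
\begin{equation*}
\frac{q}{1-q}\sum_jb_j'\,q^{rs-j}=-\lambda^k\,k!\,[x^ry^s]\log G(x,y).
\end{equation*}
This is \eqref{b2formula}, since $rs-k+1=d(k-d-2)$.

Next, regard $K(I)$ as a double complex with differentials $d_1$ and $\beta$; it has finitely many columns.
By \eqref{resolution}, its total cohomology is the $\beta$-cohomology of $H^*_{\Gamma,c}(C(I))$.
Taking $\beta$-cohomology first, we obtain the complex $\Omega$ of Lemma~\ref{Strings} in its second meaning.
So the dimension of the total cohomology is at most the number of strings without ascents.
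By \eqref{count} with $\Lambda=\Q$, this number is the total rank of $H^*_{\Gamma,c}(C(I);L)$.
By the Bockstein criterion, $H^*_{\Gamma,c}(C(I);L)$ has no element of order~4.

For $I=[k]$ and $(\eps,\eta)\equiv(s,r)$, this group contains $H_*(\f_d^k;\Z)$ as a direct summand, by Proposition~\ref{Sum} and Lemma~\ref{Duality}(ii).
Together with Theorem~\ref{Betti}, this shows that all torsion has order two.
Equation~\eqref{cformula} is then the universal coefficient theorem.
\end{proof}

\begin{example}
For $d=1$ and $k=4$, we find $4!\,[x^2y^2]\log G=(q-1)^3(q+4)$, so there is no torsion.
For $d=2$ and $k=7$, the two formulas give
\begin{equation*}
(b_j)=(1,0,0,0,1,0,120)\quad\text{and}\quad(b_j')=(1,7,29,85,190,308,302).
\end{equation*}
Both have Euler characteristic $122$, as they must.
\end{example}

\section{A Hausdorff model}\label{model}

Tyler standardization represents a shape by an orthogonal projection with constant diagonal, but not every free shape admits one \cite{KM,HKK}.
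Oblique projections behave better.
Call $w\in\R^k$ \emph{generic} if $\sum_iw_i=r$ and no sum over a non-empty proper subset of $[k]$ is an integer.
If $k$ and $r$ are relatively prime, Tyler's choice $w_i=r/k$ is generic. Let
\begin{equation*}
\mathfrak m_w=\bigl\{Q\in\R^{k\times k}:Q^2=Q,\ Q_{ii}=w_i\text{ for all }i\bigr\}\big/(\R^*)^k,
\end{equation*}
where diagonal matrices act by conjugation.
Factoring $Q$ through $\R^r$ identifies $\mathfrak m_w$ with the space of decompositions of $\mathbf I_r$ into $k$ real matrices of rank one with traces $w_i$, up to simultaneous conjugation.
This is the real locus of a deformed quiver variety for a star-shaped quiver.
The following is a real case of Crawley-Boevey's lifting theorem \cite{CB}, for which we include a proof.

\begin{proposition}\label{Model}
For generic $w$, the space $\mathfrak m_w$ is a Hausdorff manifold, and $Q\mapsto\operatorname{im}Q$ makes it a bundle of affine spaces of dimension $d(k-d-2)$ over $\f_d^k$.
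Its integral homology is therefore given by Theorems~\ref{Betti} and~\ref{Torsion}.
\end{proposition}

\begin{proof}
Let $V=\operatorname{im}Q$.
If $V$ splits along $J$, then $\sum_{i\in J}w_i=\operatorname{tr}(\diag(1_J)Q)=\rk_V(J)$, contradicting genericity. So $V\in U_{r,s}$.

Conversely, let $V\in U_{r,s}$.
The idempotents with image $V$ form an affine space over $\mathrm{Hom}(\R^k/V,V)$.
Under the trace pairing, the annihilator of this vector space consists of the matrices preserving $V$, and the only diagonal ones among these are scalar.
Hence taking the diagonal maps the affine space onto the hyperplane $\sum_iw_i=r$.
We obtain an equivariant affine bundle of rank $rs-k+1$ over $U_{r,s}$.
It descends to $\f_d^k$ by the local trivializations in the proof of Lemma~\ref{Duality}.

It remains to separate points.
The directed graph of the non-zero entries of $Q$ is strongly connected.
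Otherwise $Q$ would be block triangular after reordering, and its diagonal blocks would be idempotents with integral trace.
The products of entries along closed walks are continuous functions on $\mathfrak m_w$.
If they agree for $Q$ and $Q'$, then both matrices have the same graph, and $Q'_{ij}/Q_{ij}=t_i/t_j$ on its edges for some $t\in(\R^*)^k$.
So these functions separate the points of $\mathfrak m_w$.
\end{proof}

\section{Tyler regular shapes}\label{tyler}

In this section, $k$ and $r=d+1$ are relatively prime, $(\eps,\eta)\equiv(s,r)\bmod2$, and $X$ is the Grassmannian of $r$-planes in $\R^k$.
For non-empty proper subsets $J\subset[k]$ put
\begin{equation*}
Y_J=\bigl\{V\in X:\rk_V(J)<r|J|/k\bigr\},\qquad Y=\bigcup_JY_J.
\end{equation*}
Since $r|J|/k$ is not an integer, $V$ is Tyler regular in the sense of \cite{KM,HKK} if and only if $V\notin Y$.
Thus $X\setminus Y\subseteq U_{r,s}$ is the preimage of $\ty_d^k$, and by Lemma~\ref{Duality} we have to study the pair $(X,Y)$.

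Let $\Pi$ be the permutohedron of dimension $k-1$.
It has one facet $\Pi_J$ for each $J$, and a collection of facets has a common point if and only if the sets $J$ form a chain.
For $D\subseteq[k-1]$, let $\Pi(D)$ be the union of the facets with $|J|\in D$.
Let $a(D)$ be the number of permutations $\sigma$ of $[k]$ with $\{m:\sigma(m)>\sigma(m+1)\}=D$.
The nerve of the facets of $\Pi(D)$ is the order complex of a rank-selected Boolean lattice, which is homotopy equivalent to a wedge of $a(D)$ spheres of dimension $|D|-1$ \cite{Bj}. Hence
\begin{equation}\label{ribbon}
H_*\bigl(\Pi,\Pi(D);\Z\bigr)\text{ is free of rank }a(D)\text{ and concentrated in degree }|D|.
\end{equation}

\begin{lemma}\label{Resolve}
Let $\tilde Y=\bigcup_J\Pi_J\times Y_J$.
The projection $(\Pi\times X,\tilde Y)\to(X,Y)$ induces isomorphisms in ordinary and in equivariant cohomology, with local coefficients from $X$.
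\end{lemma}

\begin{proof}
For $V\in Y$, the function $\phi(J)=\rk_V(J)-r|J|/k$ is submodular and vanishes on $\emptyset$ and $[k]$.
By the nerve theorem, the fiber of $\tilde Y$ over $V$ is homotopy equivalent to the poset $\{J:\phi(J)<0\}$.
If $J_0$ minimizes $\phi$, then
\begin{equation*}
\phi(J\cup J_0)\leq\phi(J)+\phi(J_0)-\phi(J\cap J_0)\leq\phi(J).
\end{equation*}
So the inclusions $J\subseteq J\cup J_0\supseteq J_0$ contract this poset, and the Vietoris--Begle theorem applies.
\end{proof}

\begin{lemma}\label{Flags}
There is a continuous map $g:\Pi\to\Or(k)$ such that $g(u)\R^{[m]}=\R^J$ whenever $u\in\Pi_J$ and $m=|J|$.
\end{lemma}

\begin{proof}
Let $y_J\geq0$ be an affine function on $\Pi$ vanishing exactly on $\Pi_J$.
For $u$ in the interior of $\Pi$, put $v_i=\prod_{J\not\ni i}y_J(u)$, and let $V_m(u)$ be the span of the vectors $(v_i\,i^j)_{i\in[k]}$ with $0\leq j<m$.
These spaces form a complete flag.
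Up to a common factor, the Pl\"ucker coordinate of $V_m(u)$ indexed by an $m$-element set $B$ is
\begin{equation*}
\prod_{i<i'\text{ in }B}(i'-i)\ \prod_Jy_J(u)^{\min(m,|J|)-|B\cap J|}.
\end{equation*}
The exponent of $y_J$ is non-negative, and it is zero exactly if $B\subseteq J$ or $J\subseteq B$.
At any $u\in\Pi$, the sets $J$ with $y_J(u)=0$ form a chain, and some $B$ is comparable with all of them.
So the flag extends continuously to $\Pi$.
On $\Pi_J$ and for $m=|J|$, only the coordinate $B=J$ survives, i.e.\ $V_m(u)=\R^J$.
As $\Pi$ is simply connected, this map into the flag manifold lifts to $\Or(k)$.
\end{proof}

For a word $\nu$ with $r$ ones and $s$ zeros, put
\begin{equation*}
D_\nu=\bigl\{m\in[k-1]:\nu_1+\dots+\nu_m<rm/k\bigr\}.
\end{equation*}
For the present $\eps,\eta$, such a word is admissible if and only if it has the form $1^a\,\omega\,0^b$ with $\omega$ a concatenation of copies of $00$ and $11$.

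\begin{theorem}\label{Tyler}
Let $d\geq1$ and $k\geq d+3$, let $k$ and $r=d+1$ be relatively prime, and put $s=k-r$.
Define $b_j$ and $b_j'$ by
\begin{align}
\sum_jb_j\,q^{rs-j}&=\sum_{\nu\text{ admissible}}a(D_\nu)\,q^{\dim\nu+|D_\nu|},\label{tb}\\
\sum_jb_j'\,q^{d(k-d-2)-j}&=\frac1{(q-1)^{k-1}}\sum_\nu(-1)^{|D_\nu|}a(D_\nu)\,q^{\dim\nu},\label{tb2}
\end{align}
where $\nu$ has $r$ ones and $s$ zeros, and define $c_j$ by \eqref{cformula}.
Then $H_j(\ty_d^k;\Z)\cong\Z^{b_j}\oplus\Z_2^{c_j}$.
\end{theorem}

\begin{proof}
The strategy is that of Sections~\ref{free} and~\ref{two}, with the faces of $\Pi$ in place of the cones $\Delta_\B$.
Filter $(\Pi\times X,\tilde Y)$ by the skeleta of $\Pi$.
A face $F$ contributes the (co)homology of $(X,Y_F)$ to the first page of the spectral sequence, where $Y_F$ is the union of the $Y_J$ with $F\subseteq\Pi_J$.
These sets $J$ form a chain, so we can order $[k]$ such that they are initial segments.
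Then $Y_F$ is a subcomplex, and it contains $e_\nu$ if and only if $F\subseteq\Pi(D_\nu)$.

First, take $\Gamma$-invariant homology with coefficients in $L\otimes\Lambda$, for a field $\Lambda$ of characteristic $\neq2$.
By Lemma~\ref{Cells}(i) and (iv), the first page is the quotient complex
\begin{equation}\label{page}
\bigoplus_{\nu\text{ admissible}}C_*\bigl(\Pi,\Pi(D_\nu);\Lambda\bigr)\otimes[\nu]
\end{equation}
of $C_*(\Pi)\otimes H_*(X;L\otimes\Lambda)^\Gamma$, where $C_*$ denotes cellular chains.
By Lemma~\ref{Flags}, the formula $(u,V)\mapsto(u,g(u)V)$ defines a filtered map
\begin{equation*}
\bigl(\Pi,\Pi(D_\nu)\bigr)\times\overline{e_\nu}\to(\Pi\times X,\tilde Y).
\end{equation*}
It lifts to $L$, and on first pages it sends $F\otimes[\nu]$ to $F\otimes[\nu]$, by Lemma~\ref{Cells}(iv).
The spectral sequence of the product on the left degenerates at the second page.
Hence all higher differentials vanish on the homology of \eqref{page}.
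By \eqref{ribbon} and Lemmas~\ref{Duality}(i) and~\ref{Resolve}, the Betti numbers of $\ty_d^k$ over $\Lambda$ are given by \eqref{tb}.
In particular, there is no odd torsion.

Second, take equivariant cohomology mod~2.
The first page is the complex of free $R$-modules
\begin{equation*}
K^p=\bigoplus_{\dim F=p}H^*_\Gamma(X,Y_F;\F),\qquad0\leq p\leq k-1.
\end{equation*}
We claim that it is exact below degree $k-1$.
Otherwise, let $\p$ be a minimal prime in the support of its cohomology in these degrees.
If $\p$ contains all $z_i-z_j$, then $\dim R_\p\geq k-1$, which contradicts acyclicity.
So the relation $z_i-z_j\in\p$ has an equivalence class $E\neq[k]$.
Put $Z=X\cap X(E,E^c)$, and let $K'$ be formed like $K$ from the pairs $(Z,Z\cap Y_F)$.
By localization, $K_\p\cong K'_\p$, so it suffices to show that $K'$ is exact.

Now $K'$ is a bounded complex of finitely generated graded free modules.
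By Nakayama's lemma, we may check exactness modulo the $z_i$.
By Lemma~\ref{Cells}(ii) and (iv), the reduced complex is the direct sum, over the cells $e_{\nu'}\times e_{\nu''}$ of $Z$, of the cochain complexes of the pairs
\begin{equation*}
\Bigl(\Pi,\bigcup_{\Phi(1_J)<0}\Pi_J\Bigr),\qquad\text{where}\quad\Phi(t)=\sum_i\nu_i'\,t_i'+\sum_i\nu_i''\,t_i''-\frac rk\sum_it_i .
\end{equation*}
Here $t_1'\geq t_2'\geq\cdots$ are the entries of $t\in\R^k$ indexed by $E$, and $t_1''\geq t_2''\geq\cdots$ are the others.
The function $\Phi$ descends to $\R^k/\R1_{[k]}$.
There it is linear on each cone spanned by the vectors $1_J$ of a chain, and these cones form a complete simplicial fan.
Shrinking the coefficients of the $1_J$ with $\Phi(1_J)\geq0$ shows that $\{\Phi<0\}$ is homotopy equivalent to the nerve of the above union of facets.
Moreover,
\begin{equation*}
\Phi(t+\lambda1_E)=\Phi(t)+\lambda\bigl(r(\nu')-r|E|/k\bigr)\quad\text{for all }\lambda\in\R,
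\end{equation*}
and the bracket is non-zero because $k$ and $r$ are relatively prime.
So $\{\Phi<0\}$ is homeomorphic to an open half-space.
The union of facets is thus contractible, and the claim follows.

Consequently, $K$ is a free resolution of $H_\Gamma^{*+k-1}(X,Y;\F)$, compatible with $\beta$.
By \eqref{ribbon}, the Hilbert series of $H^*_\Gamma(X,Y;\F)$ is
\begin{equation*}
\frac{q^{k-1}}{(1-q)^k}\sum_\nu(-1)^{k-1-|D_\nu|}a(D_\nu)\,q^{\dim\nu}.
\end{equation*}
By Lemma~\ref{Duality}(iii), the mod~2 Betti numbers of $\ty_d^k$ are given by \eqref{tb2}.

Finally, the $\beta$-cohomology of $H^*_\Gamma(X,Y;\F)$ is the total cohomology of the double complex $(K,d_1,\beta)$.
By Lemma~\ref{Cells}(iii) and (iv), taking $\beta$-cohomology first gives the dual of \eqref{page} with $\F$ in place of $\Lambda$.
By \eqref{ribbon}, the total dimension is therefore at most $\sum_{\nu\text{ admissible}}a(D_\nu)$.
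By the first step, this is the total rank of $H^*_\Gamma(X,Y;L)$.
The Bockstein criterion and Lemma~\ref{Duality}(ii) exclude elements of order~4 in $H_*(\ty_d^k;\Z)$, and the universal coefficient theorem gives the $c_j$.
\end{proof}

\begin{example}
For $d=2$ and $k=7$, the admissible words are $1110000$, $1001100$ and $1000011$.
Their sets $D_\nu$ are $\emptyset$, $\{3\}$ and $\{3,4,5,6\}$, with $a(D_\nu)=1$, $34$ and $15$.
So $\ty_2^7$ has rational Poincar\'e polynomial $1+34q^3+15q^4$, whereas its mod~2 Betti numbers are $1,7,29,64,29,7,1$.
\end{example}

\section{Discussion}

We have determined the integral homology of the manifold of free projective shapes for all $d\geq1$ and $k\geq d+3$, and that of the manifold of Tyler regular shapes when moreover $k$ and $d+1$ are relatively prime.
In both cases all torsion has order two, as it does for real Grassmannians.
The mod~2 homology involves all Schubert cells, while the rational homology involves only those whose twisted orientation is preserved by sign changes of the landmarks.
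This accounts for the large gap between the two in the examples.

Our results are additive, and we have not computed cup products.
Neither have we treated $\ty_d^k$ when $k$ and $d+1$ have a common divisor.
In that case there are splittable shapes which admit Tyler standardization, and over them the fibers in Lemma~\ref{Resolve} are no longer contractible.
The other Hausdorff subspaces bounded by projective subspace numbers in \cite{HKK} are not covered either.

\end{document}
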